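# A Sharp Limit on Unbiased Variance Reduction for Second Moments of Nonnegative Regenerative Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Permuting the cycles of a regenerative simulation lowers the variance of the usual estimator of the second moment of a cycle reward. We determine how large this improvement can be when the rewards are nonnegative. For every finite irreducible Markov chain and every number of cycles, an estimator that is unbiased whatever the transition probabilities has at least 3/4 of the variance of the standard estimator. The constant is best possible: on a three-state birth-death chain, the permuted estimator of Calvin and Nakayama approaches it as the number of cycles grows. For the $p$th moment of a nonnegative reward, we show that the largest factor by which such an estimator can reduce the variance is $4^{p}$, up to polynomial factors in $p$. For rewards of both signs, the factor is unbounded already when $p=2$.

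## 1 INTRODUCTION

A regenerative simulation cuts the path of a Markov chain at its visits to a state $v$ and averages over the resulting independent cycles. Calvin and Nakayama (1997, 1998) observed that such an average ignores part of the Markov structure. They permute the cycles of a second state $w$ and average the estimator over all permutations. This preserves the mean and cannot increase the variance. Their 1997 paper gives the result in closed form for the second moment of a cycle reward.

Later work extended the method in several directions. Calvin and Nakayama (2000a) prove central limit theorems for permuted estimators, and Calvin and Nakayama (2000b) allow more than two regeneration sequences. Calvin, Glynn and Nakayama (1999) obtain a uniformly minimum variance unbiased estimator for finite chains. Calvin and Nakayama (2002) compare permuted, resampled and semi-regenerative estimators of the second moment. There is also a theory of efficient estimation for Markov chains; see Penev (1991), Greenwood and Wefelmeyer (1995) and, for cycles, Bouzebda and Trevezas (2027). These results identify best estimators or express variances in terms of the given chain. To our knowledge, none limits the improvement for cycle moments uniformly over all chains.

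In this paper we find that limit for the second moment of a nonnegative reward, such as a return time, an occupation time or an accumulated holding cost. On a finite state space, **no unbiased method of output analysis removes more than one quarter of the variance**. The bound holds for any number of states, permutation states and cycles, and it requires no reversibility or mixing condition. Thus the standard estimator with $\lceil 4m/3\rceil$ cycles is at least as precise as every unbiased estimator with $m$ cycles. The original two-state method already approaches the bound, so none of its unbiased refinements has a larger best-case gain.

We start from the Cramér–Rao inequality and the known description of the scores of a Markov chain. The new ingredients are a fourth-moment identity and an explicit function, convex in two of its three arguments, that we apply both forward and backward in time. The idea of proving a sharp inequality through a special function of this kind comes from the work of Burkholder (1984) on martingale transforms.

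Section 2 states the results and gives two examples. Section 3 develops the information bound, and Section 4 uses it to prove the main theorem. Section 5 computes the variance of the permuted estimator in the extremal example. Section 6 treats other moments.

## 2 OUR LOWER BOUNDS

Let $X=(X_n:n\ge0)$ be an irreducible Markov chain on a finite set $S$, with transition matrix $P$ and $X_0=v$. Let $0=T_v(0)<T_v(1)<\cdots$ be the times of its visits to $v$. For a reward function $g:S\to\mathbb R$, put
$$Y(k)=\sum_{j=T_v(k-1)}^{T_v(k)-1}g(X_j),\qquad Y=Y(1).$$
We observe a path $\vec X$ consisting of $m$ cycles, and we wish to estimate $\alpha=\alpha(P)=E[Y^p]$. The standard estimator is
$$\hat\alpha=\frac1m\sum_{k=1}^mY(k)^p,\qquad \operatorname{Var}[\hat\alpha]=\frac{\operatorname{Var}[Y^p]}{m}.$$
For a state $w\ne v$, the permuted estimator $\tilde\alpha$ is the average of $\hat\alpha$ over all orderings of the complete $w$-cycles of $\vec X$. The segments before the first visit to $w$ and after the last one stay in place.

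We call an estimator $\delta=\delta(\vec X)$ *unbiased* if $E_{P'}[\delta]=\alpha(P')$ for every transition matrix $P'$ that is sufficiently close to $P$ and has the same zero entries. The estimator may depend on $g$ and on the set of possible transitions. This class contains $\hat\alpha$, $\tilde\alpha$ and the minimum variance unbiased estimator. It does not contain biased estimators, or methods such as control variates whose unbiasedness relies on the numerical entries of $P$.

**Theorem 1** *Suppose that $g\ge0$ and $p=2$. Then for every $m\ge1$ and every unbiased estimator $\delta$,*
$$\operatorname{Var}[\delta]\ \ge\ \tfrac34\operatorname{Var}[\hat\alpha].$$

The following chain shows that the constant cannot be increased.

**Example 1** Let $S=\{v,w,u\}$ and $0<\theta<1$, and set
$$P(v,w)=P(u,w)=1,\qquad P(w,w)=\tfrac12,\qquad P(w,u)=\tfrac\theta2,\qquad P(w,v)=\tfrac{1-\theta}2 .$$
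This is an aperiodic birth-death chain. Take $g(u)=1$ and $g(v)=g(w)=0$. Then $Y$ takes the value $j=0,1,\dots$ with probability $(1-\theta)\theta^j$. ∎

**Theorem 2** *In Example 1 with $\theta=1/3$ and $p=2$, for every $m\ge1$,*
$$\frac{\operatorname{Var}[\tilde\alpha]}{\operatorname{Var}[\hat\alpha]}=\frac34+\frac1{2(m+1)}.$$

For real $p\ge1$, let $G_p$ be the smallest constant such that $\operatorname{Var}[\hat\alpha]\le G_p\operatorname{Var}[\delta]$ for all finite irreducible chains, all $g\ge0$, all $m$ and all unbiased $\delta$. Theorems 1 and 2 say that $G_2=4/3$.

**Theorem 3** *For every real $p\ge1$,*
$$\frac1{p^2}\left(\frac{\Gamma(2p+1)}{\Gamma(p+1)^2}-1\right)\ \le\ G_p\ \le\ 9(p+1)4^p .$$
*The left side is asymptotic to $4^p/(\sqrt\pi\,p^{5/2})$ as $p\to\infty$, and it is approached by the permuted estimator in Example 1.*

The assumption $g\ge0$ cannot be dropped.

**Example 2** From $v$, the chain moves with equal probabilities to one of two states with rewards $\pm1$, and then to $w$. From $w$, it moves in the same way through one of two further states with rewards $\pm1$, and then to $v$. Let $g(v)=g(w)=0$ and $p=2$. Then $Y(k)=\xi_k+\eta_k$, where all the $\xi_k$ and $\eta_k$ are independent random signs.

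Let $m\ge3$. After a uniform permutation of the $w$-cycles, $\xi_k$ is equally likely to be followed by each $\eta_j$ with $j\not\equiv k-1 \pmod m$. Hence
$$\hat\alpha=2+\frac2m\sum_k\xi_k\eta_k,\qquad \tilde\alpha=2+\frac{2}{m(m-1)}\sum_k\ \sum_{j\not\equiv k-1}\xi_k\eta_j .$$
The variances are $4/m$ and $4/(m(m-1))$, so their ratio is $m-1$.

The same chain shows that the gain is unbounded for the time-average variance parameter, whose rewards are centered. With cost function $g$, the standard and permuted estimators of that parameter are $(\hat\alpha-\hat\mu^2)/4$ and $(\tilde\alpha-\hat\mu^2)/4$, where $\hat\mu=m^{-1}\sum_kY(k)$. Since $\operatorname{Var}[\hat\mu^2]=O(m^{-2})$, their variances are $(1+o(1))/(4m)$ and $O(m^{-2})$.

The chain can be made aperiodic by adding a small holding probability at $w$. For fixed $m$, all four estimators are bounded, so this changes their variances by arbitrarily little. ∎

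## 3 THE INFORMATION BOUND

We consider one cycle, of length $\tau=T_v(1)$ and with transitions $e_n=(X_{n-1},X_n)$. Since $S$ is finite, $\tau$ has a geometric tail. Let
$$\mathcal E=\{(x,y):P(x,y)>0\},\qquad S^\circ=S\setminus\{v\},\qquad I=\mathcal E\cup S^\circ .$$
For a transition or state $i\in I$, let $N(i)$ be the number of its occurrences in the cycle, and let $\nu(i)=E[N(i)]>0$. With $\nu(v)=1$, we have $\nu(x,y)=\nu(x)P(x,y)$.

For a square-integrable function $Z$ of the cycle, define
$$\overline Z(i)=E[Z\,N(i)]/\nu(i),\qquad i\in I .$$
This is the mean of $Z$ under the law $Q_i$ that has density $N(i)/\nu(i)$. Each visit to $x\in S^\circ$ has one incoming and one outgoing transition, so
$$\overline Z(x)=\sum_y\frac{\nu(x,y)}{\nu(x)}\,\overline Z(x,y)=\sum_y\frac{\nu(y,x)}{\nu(x)}\,\overline Z(y,x).\tag{1}$$
In both sums the weights add up to one.

For $\varphi:I\to\mathbb R$, define
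$$L(\varphi)=\sum_{n=1}^{\tau}\varphi(e_n)-\sum_{n=1}^{\tau-1}\varphi(X_n)$$
and
$$B(\varphi)=E[L(\varphi)]=\sum_{e\in\mathcal E}\nu(e)\varphi(e)-\sum_{x\in S^\circ}\nu(x)\varphi(x).$$
The definitions and the identity $L(1)=1$ give
$$E[Z\,L(\varphi)]=B(\overline Z\varphi),\qquad E[Z]=B(\overline Z).\tag{2}$$

An *additive functional* is a random variable of the form $\sum_{n=1}^\tau c(e_n)$, where $c:\mathcal E\to\mathbb R$. Constants are additive functionals, because $\sum_yN(v,y)=1$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the space of additive functionals.

The next two lemmas are standard in substance; compare Section 2.2 of Bouzebda and Trevezas (2027). We prove them in the form that we need.

**Lemma 1** *For every square-integrable $Z$, we have $\Pi Z=L(\overline Z)$.*

*Proof.* Call $h:\mathcal E\to\mathbb R$ *centered* if $\sum_yP(x,y)h(x,y)=0$ for all $x\in S$. For such $h$, the variable $M_h=\sum_{n=1}^\tau h(e_n)$ is a sum of martingale differences. Therefore, for centered $h$ and $h'$,
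$$E[M_h]=0,\qquad E[M_hM_{h'}]=\sum_e\nu(e)h(e)h'(e).$$

Every additive functional $F=\sum_n c(e_n)$ equals $E[F]+M_{h'}$ for some centered $h'$. To see this, let $\rho(y)$ be the expected sum of $c$ from $y$ until the chain reaches $v$, with $\rho(v)=0$. Then take $h'(x,y)=c(x,y)+\rho(y)-\rho(x)$ for $x\ne v$, and $h'(v,y)=c(v,y)+\rho(y)-E[F]$.

Now put
$$h(x,y)=\overline Z(x,y)-\overline Z(x)\quad(x\ne v),\qquad h(v,y)=\overline Z(v,y)-E[Z].\tag{3}$$
By (1) and $\sum_yN(v,y)=1$, this function is centered. Moreover $L(\overline Z)=E[Z]+M_h$, which is an additive functional with the same mean as $Z$. For every centered $h'$,
$$E[ZM_{h'}]=\sum_e\nu(e)\overline Z(e)h'(e)=\sum_e\nu(e)h(e)h'(e)=E[L(\overline Z)M_{h'}].$$
So $Z-L(\overline Z)$ is orthogonal to all additive functionals. ∎

From now on we write
$$V=\operatorname{Var}[\Pi(Y^p)].$$

**Lemma 2** *Every unbiased estimator $\delta$ based on $m$ cycles satisfies $\operatorname{Var}[\delta]\ge V/m$.*

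*Proof.* We may assume that $\operatorname{Var}[\delta]<\infty$ and $V>0$. Take $h$ from (3) with $Z=Y^p$, so that $E[Y^pM_h]=E[M_h^2]=V$. For small $|\varepsilon|$, the formula $P_\varepsilon(e)=P(e)(1+\varepsilon h(e))$ defines a transition matrix with the same zero entries as $P$.

With $t=T_v(m)$, the likelihood ratio of the path is $\ell_\varepsilon=\prod_{n=1}^t(1+\varepsilon h(e_n))$. It satisfies
$$|\ell_\varepsilon-1|/|\varepsilon|\le\|h\|_\infty\, t\,\exp(|\varepsilon|\,\|h\|_\infty t).$$
Since $t$ has a geometric tail, dominated convergence shows that $(\ell_\varepsilon-1)/\varepsilon$ tends in $L^2$ to $M=\sum_{n=1}^th(e_n)$. This limit has mean zero and variance $mV$.

We may therefore differentiate both sides of $E_{P_\varepsilon}[\delta]=E_{P_\varepsilon}[Y^p]$ at $\varepsilon=0$. This gives $E[\delta M]=E[Y^pM_h]=V$. The Cauchy–Schwarz inequality now yields $V^2\le mV\operatorname{Var}[\delta]$. ∎

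We also need the law of $Y$ under $Q_i$. Let $W_n=\sum_{j<n}g(X_j)$. For $x\in S$, let $A_x$ represent the reward collected before a visit to $x$. Its law is
$$\Pr\{A_x\in\cdot\}=\frac1{\nu(x)}E\Big[\sum_{n=0}^{\tau-1}1\{X_n=x,\ W_n\in\cdot\}\Big].$$
For $y\in S^\circ$, let $C_y$ be the reward collected before the first visit to $v$ by a chain started at $y$, including $g(y)$. We have $A_v=0$, and we set $C_v=0$. We take the $A$'s to be independent of the $C$'s. Applying the Markov property at each occurrence of a transition or state gives
$$Y\overset{\mathcal D}{=}A_x+g(x)+C_y\ \text{ under }Q_{(x,y)},\qquad Y\overset{\mathcal D}{=}A_x+C_x\ \text{ under }Q_x .\tag{4}$$

## 4 LOWER BOUND FOR THE SECOND MOMENT

In this section $p=2$. By Lemma 2, Theorem 1 will follow from the inequality
$$\operatorname{Var}[Y^2]\le\tfrac43V.\tag{5}$$
Define functions $\mu=\overline Y$ and $\gamma=\overline{Y^2}$ on $I$, and put
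$$z=\frac{\alpha+5\gamma}6,\qquad H=2(z-\mu^2)^2+\tfrac25(z-\alpha)^2 .$$
We first show that the difference between the two sides of (5) is $B(H)$. This quantity is a sum over transitions minus a sum over states. We then compare the two sums by Jensen's inequality.

**Lemma 3** *For every real-valued $g$, we have $B(H)=\frac43V-\operatorname{Var}[Y^2]$.*

*Proof.* For $k\ge2$, let $\kappa_k(i)$ be the $k$th cumulant of $Y$ under $Q_i$. Cumulants add over independent summands, so (4) gives
$$\kappa_k(x,y)=\kappa_k[A_x]+\kappa_k[C_y],\qquad \kappa_k(x)=\kappa_k[A_x]+\kappa_k[C_x].$$
The sum defining $L(\kappa_k)$ therefore telescopes:
$$L(\kappa_k)=\kappa_k[A_v]+\kappa_k[C_v]=0.\tag{6}$$
Since $\gamma=\mu^2+\kappa_2$, Lemma 1 and (6) give $L(\mu^2)=L(\gamma)=\Pi(Y^2)$. By (2),
$$B(1)=1,\qquad B(\gamma)=B(\mu^2)=\alpha,\qquad B(\gamma^2)=B(\gamma\mu^2)=\alpha^2+V.\tag{7}$$

The formula for a fourth moment in terms of cumulants can be written as
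$$\overline{Y^4}=\kappa_4+4\mu\kappa_3+3\gamma^2-2\mu^4 .$$
By (2) and (6), $B(\kappa_4)=0$ and $B(\mu\kappa_3)=E[Y L(\kappa_3)]=0$. Hence $E[Y^4]=3(\alpha^2+V)-2B(\mu^4)$. With $K=B((\mu^2-\alpha)^2)=B(\mu^4)-\alpha^2$, this becomes
$$\operatorname{Var}[Y^2]=3V-2K.\tag{8}$$

Finally, $z-\alpha=\frac56(\gamma-\alpha)$. So (7) gives $B((z-\alpha)^2)=\frac{25}{36}V$ and $B((z-\alpha)(\mu^2-\alpha))=\frac56V$. It follows that
$$B(H)=2\Big(\frac{25}{36}V-\frac53V+K\Big)+\frac5{18}V=2K-\frac53V.$$
Substituting for $2K$ from (8) completes the proof. ∎

We now introduce the special function. For real numbers $a,b\ge0$ and $z$, write $s=a+b$ and define
$$\Phi(a,b,z)=(z-s^2)^2+\frac{(z-\alpha)^2}5+\frac{a-b}{a+b}\,\big(z-s^2-ab\big)_+^2 .\tag{9}$$
Here $r_+=\max(r,0)$, and the last term is taken to be zero when $a=b=0$. In the application, $a$ and $b$ will be the mean rewards before and after a point of the cycle.

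**Lemma 4** *The function $\Phi$ has the following properties.*

*(i) $\Phi\ge0$.*

*(ii) $\Phi(a,b,z)+\Phi(b,a,z)=2(z-s^2)^2+\frac25(z-\alpha)^2$.*

*(iii) $\Phi(a+c,b,z)\ge\Phi(a,b+c,z)$ for all $c\ge0$.*

*(iv) For each $a\ge0$, the map $(b,z)\mapsto\Phi(a,b,z)$ is convex on $[0,\infty)\times\mathbb R$.*

*Proof.* Put $r=z-s^2-ab$. Then $r_+\le|z-s^2|$ and $|a-b|\le s$, which gives (i). The last term of (9) changes sign when $a$ and $b$ are exchanged, which gives (ii).

For (iii), fix $s>0$ and $z$, and let $d=a-b$. Since $ab=(s^2-d^2)/4$, the last term of (9) equals
$$\frac ds\Big(z-\frac{5s^2}4+\frac{d^2}4\Big)_+^2 .$$
This is odd in $d$ and nondecreasing for $d\ge0$, so it is nondecreasing in $d$. The other terms do not depend on $d$. This proves (iii), the case $s=0$ being trivial.

For (iv), we first work on the half-plane $b>0$, where $\Phi$ is continuously differentiable in $(b,z)$.

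Where $r\le0$, the function is $(z-s^2)^2+(z-\alpha)^2/5$. Half of its second derivative in the direction $(\beta,\zeta)$ is
$$(\zeta-2s\beta)^2+\frac{\zeta^2}5-2(z-s^2)\beta^2\ \ge\ \Big(\frac23s^2-2ab\Big)\beta^2\ \ge\ 0 .$$
Here we used $(\zeta-k)^2+\zeta^2/5\ge k^2/6$ with $k=2s\beta$, together with $z-s^2\le ab\le s^2/4$.

Where $r\ge0$, we use $(a-b)/s=2a/s-1$ to write
$$\Phi=\frac{2a}{s}r^2+2abr+a^2b^2+\frac{(z-\alpha)^2}5 .$$
Substituting $r=(z-ab)-s^2$ and expanding, we obtain
$$\Phi=\frac{2a(z-ab)^2}{a+b}+\frac{(z-5ab)^2}5+\Big[2a^4+8a^3b-4a^2z+\frac{\alpha^2-2\alpha z}5\Big].$$
For fixed $a$, the bracket is affine in $(b,z)$ and the middle term is convex. The first term is a nonnegative multiple of the square of an affine function divided by a positive affine function, so it too is convex.

Along any line segment, $r$ is a polynomial of degree at most two. The segment thus splits into finitely many pieces, on each of which $\Phi$ is convex. The derivative of $\Phi$ along the segment is continuous, so it is nondecreasing on the whole segment. This proves convexity on $b>0$.

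If $a>0$, convexity extends to $b=0$ by continuity. If $a=0$, the boundary function $\Phi(0,0,z)=z^2+(z-\alpha)^2/5$ is convex in $z$ and exceeds $\lim_{b\downarrow0}\Phi(0,b,z)$ by $z_+^2\ge0$. Convexity on the closed half-plane follows in this case as well. ∎

*Proof of Theorem 1.* Let $a(x)=E[A_x]$ and $b(x)=E[C_x]$. These are nonnegative because $g\ge0$. By (4),
$$\mu(x,y)=a(x)+g(x)+b(y),\qquad\mu(x)=a(x)+b(x).$$
Apply (1) to $Y$ and to $(\alpha+5Y^2)/6$. For $x\in S^\circ$ and for $y\in S^\circ$, respectively, we get
$$\big(b(x),z(x)\big)=\sum_y\frac{\nu(x,y)}{\nu(x)}\big(g(x)+b(y),\ z(x,y)\big),\tag{10}$$
$$\big(a(y),z(y)\big)=\sum_x\frac{\nu(x,y)}{\nu(y)}\big(a(x)+g(x),\ z(x,y)\big).\tag{11}$$

For a transition $e=(x,y)$, we use property (ii) and then property (iii) with $c=g(x)\ge0$:
$$
\begin{aligned}
H(e)&=\Phi\big(a(x)+g(x),\,b(y),\,z(e)\big)+\Phi\big(b(y),\,a(x)+g(x),\,z(e)\big)\\
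&\ge\Phi\big(a(x),\,g(x)+b(y),\,z(e)\big)+\Phi\big(b(y),\,a(x)+g(x),\,z(e)\big).
\end{aligned}
$$
Multiply the last line by $\nu(e)$ and sum over $e\in\mathcal E$.

Group the first terms according to the initial state $x$. The group with $x=v$ is nonnegative by (i). For $x\in S^\circ$, property (iv), equation (10) and Jensen's inequality show that the group is at least $\nu(x)\Phi(a(x),b(x),z(x))$.

Group the second terms according to the final state $y$. The group with $y=v$ is nonnegative. For $y\in S^\circ$, the same argument with (11) shows that the group is at least $\nu(y)\Phi(b(y),a(y),z(y))$.

Adding these bounds and using (ii) once more, we find
$$\sum_{e\in\mathcal E}\nu(e)H(e)\ \ge\ \sum_{x\in S^\circ}\nu(x)H(x).$$
That is, $B(H)\ge0$. Lemma 3 now gives (5), and Lemma 2 gives
$$\operatorname{Var}[\delta]\ge \frac Vm\ge\frac34\cdot\frac{\operatorname{Var}[Y^2]}m=\frac34\operatorname{Var}[\hat\alpha].\qquad∎$$

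## 5 VARIANCE OF THE PERMUTED ESTIMATOR

We return to Example 1, with any real $p\ge1$. Let $U=Y(1)+\cdots+Y(m)$. The complete $w$-cycles of the path consist of $U$ copies of $(w,u)$, exactly $m-1$ copies of $(w,v)$, and some copies of $(w)$.

After a uniform permutation of these cycles, the vector of the $m$ cycle rewards is uniform on the nonnegative integer vectors with sum $U$. This is also the conditional law of $m$ independent geometric variables given their sum. Hence
$$\tilde\alpha=E[Y^p\mid U].$$

We compute its variance by the classical method of orthogonal polynomials; see Morris (1982). Let $q_k$ be the monic orthogonal polynomial of degree $k$ for the law of $Y$. These polynomials span a dense subspace of $L^2$, since $Y$ has an exponential moment. Put
$$c_k=E[Y^pq_k(Y)]\big/E[q_k(Y)^2]^{1/2},\qquad \lambda_k=\binom{m+k-1}{k}^{-1}.$$

**Lemma 5** *In Example 1,*
$$\operatorname{Var}[\hat\alpha]=\frac1m\sum_{k\ge1}c_k^2,\qquad\operatorname{Var}[\tilde\alpha]=\sum_{k\ge1}\lambda_kc_k^2 .$$

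*Proof.* The first formula is Parseval's identity.

For the second, sum $\binom{y_1}{k}$ over all nonnegative integer vectors $(y_1,\dots,y_m)$ with sum $U$. The result is the coefficient of $t^U$ in $t^k(1-t)^{-m-k}$, which is $\binom{U+m-1}{m+k-1}$. Dividing by the number $\binom{U+m-1}{m-1}$ of such vectors gives
$$E\Big[\binom Yk\,\Big|\,U\Big]=\lambda_k\binom Uk .$$
Thus $R_k=E[q_k(Y)\mid U]$ is a polynomial in $U$ of degree $k$, with leading coefficient $\lambda_k$.

On the other hand, $E[U^j\mid Y]$ is a monic polynomial in $Y$ of degree $j$. So $E[R_kU^j]=E[q_k(Y)U^j]$ is zero for $j<k$ and equals $E[q_k(Y)^2]$ for $j=k$. The $R_k$ are therefore orthogonal, and $E[R_k^2]=\lambda_kE[q_k(Y)^2]$. Expanding $Y^p$ in the $q_k$ and conditioning on $U$ proves the formula. ∎

*Proof of Theorem 2.* For $\theta=1/3$, the first four moments of $Y$ are $1/2$, $1$, $11/4$ and $10$. Hence
$$\operatorname{Var}[Y]=\tfrac34,\qquad\operatorname{Cov}[Y^2,Y]=\tfrac94,\qquad\operatorname{Var}[Y^2]=9.$$
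It follows that $c_1^2=27/4$ and $c_2^2=9/4$, while $c_k=0$ for $k>2$. By Lemma 5,
$$\operatorname{Var}[\hat\alpha]=\frac9m,\qquad\operatorname{Var}[\tilde\alpha]=\frac{27}{4m}+\frac9{2m(m+1)}.$$
Taking the ratio proves the theorem. ∎

## 6 OTHER MOMENTS

*Proof of Theorem 3.* We begin with the lower bound on $G_p$. In Lemma 5 we have $m\lambda_1=1$, and $m\lambda_k\le2/(m+1)$ for $k\ge2$. So in Example 1,
$$\lim_{m\to\infty}\frac{\operatorname{Var}[\hat\alpha]}{\operatorname{Var}[\tilde\alpha]}=\frac{\operatorname{Var}[Y^p]\operatorname{Var}[Y]}{\operatorname{Cov}[Y^p,Y]^2}.$$
As $\theta\uparrow1$, the variable $(1-\theta)Y$ converges, with all its moments, to an exponential variable of mean one. The right side then tends to
$$\frac{\Gamma(2p+1)-\Gamma(p+1)^2}{p^2\,\Gamma(p+1)^2}.$$
This proves the lower bound, and Stirling's formula gives its asymptotic form.

For the upper bound, consider any finite irreducible chain and any $g\ge0$. By Lemma 2, it suffices to show that $\operatorname{Var}[Y^p]\le9(p+1)4^pV$. The case $g\equiv0$ is trivial, so we rescale $g$ to make $\alpha=1$. Write $\mu=\overline Y$ and $\gamma=\overline{Y^p}$, and put $g(e)=g(x)$ for $e=(x,y)$. Sums over $e$ below run over the transitions with $g(e)>0$, for which $\mu(e)>0$.

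We first derive two lower bounds on $V$. For every additive functional $F$,
$$E[(Y^p-1)F]^2=E[(\Pi(Y^p)-1)F]^2\le V\,E[F^2].\tag{12}$$
Take $F=Y-1$. Since $(y-1)^2\le(y^p-1)(y-1)$ for $y\ge0$, we get
$$D_1:=E[(Y^p-1)(Y-1)]\le V.\tag{13}$$
Next take $F=\sum_eN(e)g(e)\varphi(e)$, where $\varphi=(\gamma-1)/\mu$. Then
$$E[(Y^p-1)F]=D_2:=\sum_e\nu(e)g(e)\frac{(\gamma(e)-1)^2}{\mu(e)}.$$
By the Cauchy–Schwarz inequality, $F^2\le Y\sum_eN(e)g(e)\varphi(e)^2$. Taking expectations gives $E[F^2]\le D_2$, and so (12) yields
$$D_2\le V.\tag{14}$$

We now bound the contribution of large values of $Y$ to the variance. Let $\psi(t)=t^{p-1}1\{t\ge2\}$, which is nondecreasing. The intervals $[W_{n-1},W_n]$, $1\le n\le\tau$, have lengths $g(e_n)$ and cover $[0,Y]$. Thus on the event $\{Y\ge4\}$,
$$\frac{Y^{2p}}{(p+1)4^p}\le\int_{Y/2}^Yt^{p-1}(Y-t)^p\,dt\le\sum_{n=1}^\tau g(e_n)\,\psi(W_n)\,(Y-W_{n-1})^p .$$
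By the Markov property, the last sum has expectation
$$\sum_{e=(x,y)}\nu(e)g(e)\,E[\psi(A_x+g(x))]\,E[(g(x)+C_y)^p].$$
Since $A_x$ and $C_y$ are nonnegative, (4) gives
$$\frac{E[Y^{2p};\,Y\ge4]}{(p+1)4^p}\le\sum_e\nu(e)g(e)\,\overline{\psi(Y)}(e)\,\gamma(e).\tag{15}$$

The terms of (15) with $\gamma(e)\le2$ add up to at most
$$2E[Y\psi(Y)]=2E[Y^p;\,Y\ge2]\le4D_1,$$
because $(y^p-1)(y-1)\ge y^p/2$ for $y\ge2$.

For the remaining terms, Jensen's inequality under $Q_e$ gives $\overline{\psi(Y)}(e)\le\gamma(e)^{(p-1)/p}$ and $\mu(e)\le\gamma(e)^{1/p}$. When $\gamma(e)>2$, it follows that
$$\overline{\psi(Y)}(e)\,\gamma(e)\le\frac{\gamma(e)^2}{\mu(e)}\le\frac{4(\gamma(e)-1)^2}{\mu(e)}.$$
These terms therefore add up to at most $4D_2$. By (13), (14) and (15),
$$E[(Y^p-1)^2;\,Y\ge4]\le E[Y^{2p};\,Y\ge4]\le8(p+1)4^pV.$$

Finally, for $0\le y<4$, the mean value theorem gives $(y^p-1)^2\le p4^{p-1}(y^p-1)(y-1)$. By (13),
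$$E[(Y^p-1)^2;\,Y<4]\le p4^{p-1}V.$$
Adding the last two bounds gives $\operatorname{Var}[Y^p]\le9(p+1)4^pV$. ∎

Since $Y$ is itself an additive functional, Lemma 2 gives $G_1=1$. We have not determined the exact value of $G_p$ for any $p$ other than 1 and 2.
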